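# Gradient Matching from Sketches: Efficient Attack on Deep Networks and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client can save bandwidth by sending a random sketch of its gradient. A gradient-matching attack adjusts dummy inputs until their sketched gradient agrees with that message. We determine how many sketched coordinates such attacks need for wide smooth networks of any fixed depth at random initialization. For a batch of fixed size $n$ in dimension $m$, the answer is $(\alpha^*+o(1))m$. The constant $\alpha^*$ is an explicit function of the neural tangent kernel, the Gram matrix of the batch and its residuals.

Above this size, a polynomial-time attack recovers every generic batch exactly, at a linear rate. Below it, every gradient-matching attack that evaluates $o(m)$ Jacobians stays at constant distance from all inputs of a randomly oriented batch. The batch is already determined by $(1+o(1))nm$ coordinates. The threshold meets this counting bound for some networks and exceeds it by a factor exponential in the depth for others. For a single input, we also find the exact leakage when Gaussian noise is added to the sketch.

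## 1 Introduction

Federated learning shares gradients in place of raw data. Gradients are long, so several protocols transmit only a random linear sketch of them [RPU+20, SWYZ23, YZF+23]. Gradients are also revealing. An attacker can often recover the training inputs by optimizing dummy inputs until their gradient matches the observed one [ZLH19, GBDM20].

Song, Wang, Yu and Zhang [SWYZ23] studied how these two facts interact. They showed that $m$-dimensional data cannot be determined from fewer than $m$ sketched coordinates. They also showed that gradient matching succeeds from more coordinates under uniform non-degeneracy conditions. Their explicit bound, $O(m\log m)$ coordinates, is for models whose gradient is affine in a transform of the data. This covers label inference, but it does not cover recovering the inputs of a neural network. That leaves the following question:

> *How many sketched coordinates does gradient matching need to recover the inputs of a deep network?*

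We answer it, including the leading constant, for polynomially wide networks with smooth activations. Let $\xi$ be the neural tangent kernel, viewed as a function of the inner product of two unit inputs. For a single input the threshold is $\alpha^*m$ coordinates, where
$$\alpha^*=\sup_{0<q<1}\ \frac{q\,\bigl(\xi(1)-\xi(q)\bigr)}{(1-q)\,\xi'(q)}. \tag{1}$$
For a batch, $q$ becomes an $n\times n$ matrix (Definition 3.4). The width and the number of parameters do not appear.

**Our contributions:**

- We give an attack that starts with no information about the batch and recovers it exactly whenever the sketch is larger than the threshold (Theorem 5.1). The inputs need not be random or orthogonal, and the labels are unknown.
- We prove a matching lower bound (Theorem 6.1). It allows a number of Jacobian evaluations linear in $m$, full knowledge of the weights, and unlimited computation between evaluations.
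- We show that $(1+o(1))nm$ coordinates determine the batch (Theorem 5.2). For networks with biases and well-conditioned batches, $\alpha^*=\Theta(n)$. In the chaotic regime, $\alpha^*$ grows exponentially with depth. So there is a range of sketch sizes in which the data are determined and gradient matching is still stuck.
- For one input, we find the best correlation these attacks can reach when the sketch is noisy (Theorem 7.1).

The attack and the lower bound both follow from one lemma. Suppose the attacker has explored a subspace of the input space. Up to a polynomial factor in probability, the unexplored part of the batch then has an exactly Gaussian posterior, whose mean is a damped Gauss–Newton step. We obtain this by treating the noise level of the sketch as unknown.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the model and the threshold, and Section 4 describes the attack. Section 5 states its guarantees, Section 6 the lower bound, and Section 7 the result with noise. Section 8 lists the limitations. All proofs are in the appendix.

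## 2 Related Work

**Gradient Leakage Attack.** Gradient matching was developed empirically in [ZLH19, GBDM20]. The full gradient of a fully connected layer reveals a single input directly [PAH+18]. Batches can be recovered by tensor decomposition [WLL23], by low rank and ReLU sparsity [DBMV24], or by a server that chooses the weights [DXNN26]. These methods work from unsketched gradients. Finite-width guarantees for exact minimizers of a related reconstruction problem appear in [TMMC26]. The closest work is [SWYZ23], discussed above. To our knowledge, no sharp threshold was known for recovering network inputs from sketched gradients.

**Sketching.** Compressive learning bounds the number of random features that determine a mixture [GBKT21]. Compressed sensing with generative priors has global guarantees for sketched outputs of random expansive networks [HV18]. Those results hold up to constant or logarithmic factors and concern different measurement maps.

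**Random Nonlinear Equations.** A sketched gradient of a wide network is close to a system of Gaussian random equations with a planted solution. This model was studied with the non-rigorous replica method in [Fyo19, BLK+22]. The scalar fixed-point equation behind (1) is its replica-symmetric equation. Matrix equations of the same kind arise for committee machines [AMB+18].

Our use of mutually orthogonal steps comes from Subag [Sub21]. See [MS23] for systems with no planted solution. Our lower bound is related to two earlier ones. The first is the optimality of message passing among methods with a bounded number of iterations [CMW20]. The second is the likelihood-based query lower bound for PCA [SER18].

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\circ$ for the entrywise product. The projection onto a subspace $V$ is $P_V$, and $\mathrm D\Phi$ is the Jacobian of $\Phi$. We identify $m\times n$ matrices with $\mathbb R^n\otimes\mathbb R^m$. For an operator $\Sigma$ on this space, $\operatorname{tr}_m\Sigma$ is the $n\times n$ matrix of traces of its blocks. The density of $\mathcal N(\mu,sI_b)$ at $y$ is $\mathsf n(y;\mu,s)$.

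## 3 Problem Setup

A model $f(w,x)$ has a scalar output and known weights $w\in\mathbb R^d$, and it normalizes its input $x\in\mathbb R^m$. Put $\phi(x)=\nabla_wf(w,x/\|x\|)$.

A client holds linearly independent unit vectors $X=(x_1,\dots,x_n)$ with Gram matrix $G=X^\top X$. For any differentiable loss, its gradient is $\sum_ic_i\phi(x_i)$, where $c_i$ is the derivative of the loss in the $i$-th output. We call $c\in\mathbb R^n$ the *residuals*.

Let $R\in\mathbb R^{b\times d}$ have i.i.d. standard Gaussian entries, independent of everything else. The client sends
$$y=\sum_{i=1}^nc_i\,\Phi(x_i)+\mathcal N(0,\omega I_b),\qquad \Phi(x):=R\,\phi(x).$$
Several independent sketches of the same gradient stack into one such sketch. We take $\omega=0$ except in Section 7.

We fix $n$ and let $m\to\infty$ with $b/m\to\alpha\in(0,\infty)$. The pair $(c,G)$ lies in a fixed compact set $\mathcal P$ on which $G\succ0$ and every $c_i\ne0$. We also fix an arbitrary constant $B\ge1$ and set
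$$\nu=m^{-B},\qquad \eta=\nu^4m^{-6}.$$
Implied constants may depend on $\xi,n,\alpha,\omega,\mathcal P$ and $B$.

**Assumption 3.1 (Tangent kernel).** The function $\xi(q)=\sum_{p\ge0}\xi_pq^p$ has nonnegative coefficients, infinitely many of them positive, and $\sum_pp^6\xi_p<\infty$. The difference
$$\langle\phi(x),\phi(x')\rangle-\xi\Bigl(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Bigr)$$
and its directional derivatives of order at most three in each argument are at most $\eta$ in absolute value. Here all points and directions are unit vectors.

**Proposition 3.2 (Deep networks).** *Let $\sigma$ be a smooth non-polynomial function whose derivatives of every positive order are bounded. Consider $L$ hidden layers of width $k$:*
$$h^1=W^1x+\beta\mathbf b^1,\qquad h^{l+1}=k^{-1/2}W^{l+1}\sigma(h^l)+\beta\mathbf b^{l+1},\qquad f=h^{L+1}\in\mathbb R,$$
*with i.i.d. standard Gaussian parameters. There is $C=C(\sigma,\beta,L,B)$ such that, if $k\ge m^C$, then Assumption 3.1 holds with probability $1-o(1)$. The function $\xi$ is the neural tangent kernel of [JGH18]. If $\beta>0$, every $\xi_p$ is positive.*

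This covers tanh, softplus, GELU and sine activations.

**Definition 3.3 (Gradient-matching attack).** The attack knows $w$ and receives $y$. It adaptively queries unit vectors $x$ and receives $\Phi(x)$ and $\mathrm D\Phi(x)$. Every received number carries an independent $\mathcal N(0,\nu^2)$ error, which models finite precision. Computation between queries is unrestricted.

One query per dummy input gives the value, gradient and Gauss–Newton matrix of a matching loss. So the definition includes gradient descent, Adam, L-BFGS and Gauss–Newton, with any regularizer and any number of dummy inputs.

For symmetric matrices $0\preceq Q\preceq G$, define
$$\Xi(Q)=\sum_{i,j}c_ic_j\,\xi(Q_{ij}),\qquad \Gamma(Q)_{ij}=c_ic_j\,\xi'(Q_{ij}),$$
$$\Lambda(Q)=\omega+\Xi(G)-\Xi(Q),\qquad s(Q)=\Lambda(Q)-\operatorname{tr}\bigl(\Gamma(Q)(G-Q)\bigr).$$
Think of $Q$ as the Gram matrix of the part of the batch already found. Then $\Gamma(Q)$ is the strength of the linearized model, and $s(Q)$ is the variance that the linearization misses.

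**Definition 3.4 (Threshold).** For $0\prec Q\prec G$, let
$$\alpha(Q)=\frac{\Lambda(Q)}{\lambda_{\max}\bigl(\Gamma(Q)\,(GQ^{-1}G-G)\bigr)},\qquad \alpha^*(c,G)=\sup_{0\prec Q\prec G}\alpha(Q). \tag{2}$$
We call $Q$ a *barrier* if $\alpha<\alpha(Q)$.

For $n=1$ and $\omega=0$, this is (1).

## 4 Our Algorithm

The attack follows a schedule that can be computed in advance. For $\Gamma\succeq0$ and $\mu>0$, put $E_\mu(\Gamma)=(G^{-1}+\alpha\Gamma/\mu)^{-1}$. For $s>0$, the equation
$$\lambda=s+\operatorname{tr}\bigl(\Gamma E_\lambda(\Gamma)\bigr) \tag{3}$$
has a unique positive solution $\lambda$. Write $E(\Gamma,s)=E_\lambda(\Gamma)$, and define
$$F(Q)=G-E\bigl(\Gamma(Q),s(Q)\bigr),\qquad Q_0=0,\qquad Q_{t+1}=F(Q_t). \tag{4}$$

**Algorithm 1 (Two-phase gradient matching).** Apply a uniformly random rotation to the input space. Let $M=\lceil\log m\rceil$, and let $e_1,\dots,e_M$ be the first coordinate vectors. For each guess $(\hat c,\hat G)$ in a $(1/\log m)$-net of $\mathcal P$, compute $\hat s_t=s(Q_t)$ from that guess and run both phases.

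*Phase 1.* Set $A_0=0\in\mathbb R^{m\times n}$ and $V_0=\operatorname{span}(e_1,\dots,e_M)$. For $t=0,\dots,T-1$:

1. For each column $a_i$ of $A_t$, query the $M$ unit vectors $a_i+\sqrt{1-\|a_i\|^2}\,e_l$. Let $\bar\Phi_i$ and $\bar J_i$ be the averages of the returned values and Jacobians.
2. Among matrices $\Delta=(\delta_1,\dots,\delta_n)$ with all $\delta_i\perp V_t$, let $\Delta_t$ minimize
$$\Bigl\|y-\sum_i\hat c_i(\bar\Phi_i+\bar J_i\delta_i)\Bigr\|^2+m\,\hat s_t\operatorname{tr}(\Delta\hat G^{-1}\Delta^\top).$$
3. Set $A_{t+1}=A_t+\Delta_t$ and $V_{t+1}=V_t+\operatorname{span}(\Delta_t)$.

*Phase 2.* Start from $u_i=|\hat c_i|a_i$, where $a_i$ are the columns of $A_T$. Take $K$ gradient steps with a small constant step size on
$$\mathcal L(u_1,\dots,u_n)=\frac1{2b}\Bigl\|\sum_i\operatorname{sign}(\hat c_i)\,\|u_i\|\,\Phi(u_i)-y\Bigr\|^2 .$$

Discard a run if some $\|a_i\|$ exceeds $1$ or some $\|u_i\|$ leaves $(0,c_{\max}]$, where $c_{\max}=1+\max_{\mathcal P}\|c\|_\infty$. Output the vectors $u_i/\|u_i\|$ of the remaining run with the smallest loss.

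Three features deserve comment.

- **Averaging.** A partial estimate has norm below one, where the network cannot be evaluated. Step 1 averages over several ways of completing it to a unit vector.
- **Damping.** Step 2 is a Levenberg–Marquardt step. Its damping is dictated by (4).
- **Precision.** Phase 1 is an attack in the sense of Definition 3.3, and an attacker with exact values adds the $\mathcal N(0,\nu^2)$ errors itself. Phase 2 uses exact values. It is plain gradient descent on the matching loss, as in [SWYZ23].

## 5 Convergence Analysis and Sketch Size

In this section $\omega=0$, and Assumption 3.1 holds with $\xi_p>0$ for all $p\ge1$.

**Theorem 5.1 (Recovery above the threshold).** *Suppose that for all $(c,G)\in\mathcal P$ we have $\alpha>\alpha^*(c,G)$ and the entries of $Gc$ are distinct. There are constants $T$ and $C$ such that the following holds for every batch with $(c,G)\in\mathcal P$. With probability $1-o(1)$ over the sketch and the attack's coins, the output of Algorithm 1 satisfies, after reordering,*
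$$\max_i\|\hat x_i-x_i\|\le Ce^{-K/C}\qquad\text{for every }K.$$
*The algorithm makes $(K+1)(\log m)^{O(1)}$ evaluations of $\Phi$ and $\mathrm D\Phi$, and does $(K+1)\,m^{O(1)}$ further arithmetic.*

The distinctness condition is vacuous for $n=1$ and holds for generic residuals. It breaks the symmetry between the inputs.

**Theorem 5.2 (Identifiability).** *Let $\alpha>n$, and fix a batch with $(c,G)\in\mathcal P$. With probability $1-o(1)$, all unit vectors $x'_1,\dots,x'_n$ and all $c'\in[-c_{\max},c_{\max}]^n$ satisfy, after reordering,*
$$\max_i\bigl(\|x_i'-x_i\|+|c_i'-c_i|\bigr)\le \frac{C}{\sqrt b}\Bigl\|\sum_ic_i'\Phi(x_i')-y\Bigr\| .$$

**Corollary 5.3.**

1. *With $\operatorname{cond}(G)$ the condition number of $G$,*
$$n\le\alpha^*(c,G)\le n\cdot\operatorname{cond}(G)\cdot\frac{\xi'(1)-\xi'(0)}{\xi''(0)}.$$
2. *For a softplus network with one hidden layer, $0<\beta\le1$ and $n=1$, we have $\alpha^*=1$.*

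So for well-conditioned batches, batching raises the required sketch size only linearly. In the second case, an efficient attack reaches the counting bound of [SWYZ23] up to a factor $1+o(1)$.

## 6 Lower Bound for Gradient Matching

A lower bound needs a random batch, because an attacker could otherwise memorize the answer. We fix its Gram matrix and randomize its orientation.

**Theorem 6.1 (Failure below the threshold).** *Let Assumption 3.1 hold. Fix $G$, a compact set $\mathcal C$ of residual vectors with nonzero entries, and a matrix $\bar Q$ that is a barrier for every $c\in\mathcal C$. There is $\theta>0$ with the following property.*

*Let $X$ be uniform among batches with Gram matrix $G$, and let the residuals depend arbitrarily on $X$. Consider any gradient-matching attack that makes at most $\theta m$ queries and outputs $n$ vectors. Let $V$ be the span of its queries and outputs. Then*
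$$\Pr\bigl[c\in\mathcal C\ \text{ and }\ X^\top P_VX\not\preceq\bar Q\bigr]=o(1).$$
*This remains true if the attack is given $G$ and $O(\log m)$ arbitrary bits of advice, such as the residuals rounded to precision $\nu$.*

If $\alpha<\alpha^*(c,G)$, then a barrier exists, and it is also a barrier in a neighborhood of $c$. When $X^\top P_VX\preceq\bar Q$, every input is at squared distance at least $\lambda_{\min}(G-\bar Q)>0$ from $V$. So none of the inputs is recovered.

The next result, for $\omega=0$, gives two ways in which the architecture raises the threshold.

**Corollary 6.2.**

1. *In Proposition 3.2, suppose that $\mathbb E\,\sigma(g)^2=1$ and $\chi:=\mathbb E\,\sigma'(g)^2>1$ for $g\sim\mathcal N(0,1+\beta^2)$. This is the chaotic regime of [PLR+16]. For fixed $(c,G)$, we have $\alpha^*=\Omega(\chi^L)$ as the depth $L$ grows.*
2. *Suppose $\xi''(0)=0$, as for an odd activation without biases. For orthonormal inputs with equal residuals, $\alpha^*=\Omega(n^2)$, with a constant depending only on $\xi$.*

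Take the first case with $\beta>0$ and $n<\alpha<\alpha^*$. The sketch then determines the batch, but gradient matching cannot find it with $o(m)$ queries.

## 7 Additive Noise

Adding Gaussian noise after sketching is one of the defenses suggested in [SWYZ23]. Our recursion measures its effect exactly.

**Theorem 7.1.** *Let Assumption 3.1 hold with $\xi_1>0$. Let $n=1$ and $\omega\ge0$, and let the residual $c$ be fixed and known. Suppose that*
$$\alpha(1-q)\,\xi'(q)=q\,\bigl(\xi(1)-\xi(q)+\omega/c^2\bigr)$$
*has a smallest solution $q^\circ\in(0,1)$, and that the right side is the larger one just above $q^\circ$. For every $\varepsilon>0$, each of the following holds with probability $1-o(1)$.*

1. *Phase 1, with a constant number of steps, finds a unit vector $\hat x$ with $\langle\hat x,x\rangle^2\ge q^\circ-\varepsilon$.*
2. *For a uniformly random $x$, any gradient-matching attack with $o(m)$ queries outputs a unit vector with $\langle\hat x,x\rangle^2\le q^\circ+\varepsilon$.*

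## 8 Conclusion

For wide smooth networks, one explicit constant determines the sketch size at which gradient matching succeeds. Sketching can stop these attacks on data that it does not hide in the information-theoretic sense. How much it helps is decided by the tangent kernel.

Our results have three limitations.

- The batch size is fixed, and the width is a large polynomial in $m$.
- We do not cover ReLU, whose kernel is not smooth, or weights that change between sketches.
- Theorem 6.1 is an oracle lower bound. It does not exclude attacks that make more than $\theta m$ queries or use the entries of $R$ in another way. It is not a differential privacy guarantee.

# Appendix

**Roadmap.** Appendix A collects probability tools, and Appendix B studies the recursion (4). Appendix C proves the posterior lemma in a Gaussian model. Appendix D connects that model to networks. Appendix E proves the theorems, and Appendix F the corollaries. Unless stated otherwise, $\omega\ge0$ is arbitrary.

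## A Probability

We use four standard facts [Ver18]. Here $g$ is a standard Gaussian vector.

- **(P1)** If $h$ is $\ell$-Lipschitz, then $\Pr[|h(g)-\mathbb Eh(g)|>t]\le2e^{-t^2/2\ell^2}$.
- **(P2)** $\Pr[|g^\top Hg-\operatorname{tr}H|>t]\le2\exp\bigl(-\Omega(\min\{t^2/\|H\|_F^2,\ t/\|H\|\})\bigr)$.
- **(P3)** For $b\ge r$, a standard Gaussian $b\times r$ matrix has smallest singular value at least $\sqrt b-\sqrt r-t$ with probability $1-2e^{-\Omega(t^2)}$.
- **(P4)** Consider a centered Gaussian process indexed by a set of diameter $O(1)$ in $\mathbb R^r$. If it has variance $O(1)$ and is $O(1)$-Lipschitz in $L^2$, then its supremum is $O(\sqrt r+t)$ with probability $1-2e^{-t^2}$.

We say that an event is *overwhelming* if it fails with probability at most $\exp(-m^{\Omega(1)})$.

**Lemma A.1.** *Let $\Phi$ be the network's field on the unit sphere, or the field of Appendix C on the unit ball. With overwhelming probability, $\sup_x\|\mathrm D^j\Phi(x)\|=O(\sqrt m)$ for $j=0,1,2$.*

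*Proof.* In both cases the coordinates of $\Phi$ are i.i.d. Gaussian processes. Their directional derivatives of order at most three have variance $O(1)$. Apply (P4) to $\langle u,\mathrm D^j\Phi(x)[v_1,\dots,v_j]\rangle$, indexed by $x$ and unit vectors $u,v_1,\dots,v_j$. ∎

## B The Recursion

**Lemma B.1.** *If $0\preceq Q\preceq Q'\preceq G$, then $0\preceq\Gamma(Q)\preceq\Gamma(Q')$ and*
$$\operatorname{tr}\bigl(\Gamma(Q)(Q'-Q)\bigr)\le\Xi(Q')-\Xi(Q)\le\operatorname{tr}\bigl(\Gamma(Q')(Q'-Q)\bigr). \tag{5}$$
*Also, $s(Q)>0$ whenever $Q\neq G$.*

*Proof.* By the Schur product theorem, entrywise powers preserve positivity and order on positive semidefinite matrices. This gives the first claim. Since $\Gamma$ is the gradient of $\Xi$, integrating along the segment gives (5).

Inequality (5) also holds for each monomial of $\xi$. So every degree $p$ contributes a nonnegative amount to $s(Q)$. From $-G/2\preceq Q-G/2\preceq G/2$ we get $|Q_{ij}|\le(1+|G_{ij}|)/2<1$ for $i\ne j$. Hence the contribution of degree $p$ is $\xi_p$ times a number that tends to $\sum_{i:Q_{ii}<1}c_i^2$ as $p\to\infty$. This limit is positive when $Q\ne G$, and infinitely many $\xi_p$ are positive. ∎

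The function
$$\mu\mapsto\frac{s+\operatorname{tr}(\Gamma E_\mu(\Gamma))}{\mu}=\frac s\mu+\operatorname{tr}\bigl(\Gamma(\mu G^{-1}+\alpha\Gamma)^{-1}\bigr) \tag{6}$$
decreases strictly from $\infty$ to $0$. So (3) has a unique solution $\lambda$, which is continuous in the parameters. Moreover, $\lambda\ge\mu$ exactly when (6) is at least $1$, and $\lambda\le\mu$ exactly when it is at most $1$. We also have $0\preceq F(Q)\prec G$. Finally, note the identity
$$GQ^{-1}G-G=\bigl((G-Q)^{-1}-G^{-1}\bigr)^{-1}\qquad(0\prec Q\prec G). \tag{7}$$

**Lemma B.2.** *Let $\bar Q$ be a barrier and let $\mu=\Lambda(\bar Q)$. For all $0\preceq Q\preceq\bar Q$,*
$$F(Q)\preceq G-E_\mu(\Gamma(\bar Q))\prec\bar Q .$$

*Proof.* By (7), being a barrier means $E_\mu(\Gamma(\bar Q))\succ G-\bar Q$. This is the second inequality. Let $\Gamma=\Gamma(Q)$. Then $E_\mu(\Gamma)\succeq E_\mu(\Gamma(\bar Q))$, so
$$s(Q)+\operatorname{tr}(\Gamma E_\mu(\Gamma))\ge s(Q)+\operatorname{tr}(\Gamma(G-\bar Q))=\Lambda(Q)-\operatorname{tr}(\Gamma(\bar Q-Q))\ge\mu,$$
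where the last step is (5). Thus $\lambda\ge\mu$, and $E_\lambda(\Gamma)\succeq E_\mu(\Gamma(\bar Q))$. ∎

**Lemma B.3.** *The sequence $Q_t$ is nondecreasing. Under the hypotheses of Theorem 5.1, $Q_t\to G$ uniformly on $\mathcal P$.*

*Proof.* Clearly $Q_0\preceq Q_1$. Suppose $Q_t\preceq Q_{t+1}$, and let $\lambda_t$ solve (3) at step $t$. By (5),
$$\lambda_t=\Lambda(Q_t)-\operatorname{tr}\bigl(\Gamma(Q_t)(Q_{t+1}-Q_t)\bigr)\ge\Lambda(Q_{t+1})=:\mu .$$
Put $\Gamma=\Gamma(Q_{t+1})$. Then $E_\mu(\Gamma)\preceq E_{\lambda_t}(\Gamma(Q_t))=G-Q_{t+1}$. It follows that $s(Q_{t+1})+\operatorname{tr}(\Gamma E_\mu(\Gamma))\le\mu$, so $\lambda_{t+1}\le\mu$. Hence $G-Q_{t+2}\preceq E_\mu(\Gamma)\preceq G-Q_{t+1}$.

Let $Q$ be the limit, and suppose $Q\ne G$. Then $s(Q)>0$, so $F(Q)=Q$ by continuity. This gives $Q\prec G$, $\lambda=\Lambda(Q)$, and
$$(G-Q)^{-1}-G^{-1}=\alpha\,\Gamma(Q)/\Lambda(Q). \tag{8}$$

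Since $\Gamma(0)=\xi_1cc^\top$, we have $Q_1=\kappa vv^\top$ with $v=Gc$ and $\kappa>0$. Therefore
$$\Gamma(Q)\succeq\Gamma(Q_1)=\sum_{p\ge1}p\,\xi_p\,\kappa^{p-1}\,(c\circ v^{\circ(p-1)})(c\circ v^{\circ(p-1)})^\top .$$
The entries of $v$ are distinct and those of $c$ are nonzero. By the Vandermonde determinant, the right side is positive definite. So (8) gives $Q\succ0$, and (7) gives $\alpha(Q)=\alpha$. This contradicts $\alpha>\alpha^*$.

Each $Q_t$ is continuous on $\mathcal P$, so Dini's theorem makes the convergence uniform. ∎

## C The Gaussian Model

### C.1 Definition

Fix $(c,G)\in\mathcal P$. In this appendix, $\Phi$ is a centered Gaussian field on the closed unit ball. It has $b$ independent coordinates, each with covariance $\xi(\langle x,x'\rangle)$.

Let $\pi$ be the law of an $m\times n$ matrix with i.i.d. rows $\mathcal N(0,G/m)$. Draw $X$ from $\pi$ conditioned on
$$(1-\eta)G\preceq X^\top X\preceq G .$$
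The columns of $X$ then lie in the unit ball. The conditioning event has probability at least $m^{-O(1)}$, because the Wishart density is $\Omega(1)$ on it. Draw $\upsilon$ uniformly from $[\omega+\nu^2,\ \omega+\nu^2+\eta]$, and set
$$y=\sum_ic_i\Phi(x_i)+\mathcal N(0,\upsilon I_b).$$

A *subspace strategy* chooses subspaces $V_0\subseteq V_1\subseteq\cdots$ of $\mathbb R^m$, with $V_0$ fixed. The choice of $V_{t+1}$ is a function of the *history* $\mathcal H_t$. The history consists of private coins, $y$, and the values of $\Phi$ and $\mathrm D\Phi$ at all points of $V_t$ in the unit ball.

A query at a unit vector $x$ is answered by $\Phi(x)$ and $\mathrm D\Phi(x)(I-xx^\top)$, plus errors that we count among the coins. So every gradient-matching attack is a subspace strategy, with $V_t$ the span of its first $t$ queries.

### C.2 The posterior

Fix a subspace $V$. Write any $X\in\mathbb R^{m\times n}$ as $A+Z$, where $A=P_VX$, and let $Q=A^\top A$. Whenever the columns $a_i$ of $A$ lie in the unit ball, define
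$$Y_V(X)=\sum_ic_i\bigl(\Phi(a_i)+\mathrm D\Phi(a_i)z_i\bigr),\qquad \tau_V(X)=\Xi(Q)+\operatorname{tr}\bigl(\Gamma(Q)Z^\top Z\bigr).$$
This makes sense even if the columns of $X$ lie outside the ball. Each coordinate of $Y_V(X)$ has variance $\tau_V(X)$.

Let $u\in V$ lie in the ball, and let $v\in\mathbb R^m$. Since $z_i\perp u$, differentiating the kernel gives, coordinate by coordinate,
$$\operatorname{Cov}\bigl(Y_V(X),\Phi(u)\bigr)=\sum_ic_i\,\xi(\langle x_i,u\rangle),$$
$$\operatorname{Cov}\bigl(Y_V(X),\mathrm D\Phi(u)v\bigr)=\sum_ic_i\,\xi'(\langle x_i,u\rangle)\,\langle x_i,v\rangle .$$
The right sides do not depend on $V$. This proves the following fact.

> **($*$)** Let $V\subseteq V'$, with $Y_{V'}(X)$ defined. Then $Y_{V'}(X)-Y_V(X)$ is independent of the values of $\Phi$ and $\mathrm D\Phi$ on $V$. Its law is $\mathcal N\bigl(0,(\tau_{V'}(X)-\tau_V(X))I_b\bigr)$.

If the columns of $X$ lie in the ball, we may take $V'=\mathbb R^m$. Then $Y_{V'}=\sum_ic_i\Phi(x_i)$ and $\tau_{V'}=\Xi(X^\top X)$.

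Now take $V=V_t$. Let $J$ be the linear map $Z\mapsto\sum_ic_i\mathrm D\Phi(a_i)z_i$ on matrices with columns in $V_t^\perp$. Put
$$s=\Xi(X^\top X)+\upsilon-\tau_{V_t}(X),$$
$$\Sigma=\bigl(mG^{-1}\otimes I+J^\top J/s\bigr)^{-1},\qquad \Delta=\frac1s\,\Sigma J^\top\Bigl(y-\sum_ic_i\Phi(a_i)\Bigr). \tag{9}$$
In our model $0\preceq Q\preceq G$ and $s=s(Q)+o(1)$. Also $0<s\le s_1$ for a constant $s_1$. Both $\Sigma$ and $\Delta$ are functions of $(\mathcal H_t,A,s)$.

**Lemma C.1 (Gaussian posterior).** *Fix a subspace strategy and a time $t$. Let $\mathcal B$ be an event determined by $(\mathcal H_t,A,s,Z)$. Suppose that for every value of $(\mathcal H_t,A,s)$, it has probability at most $\varepsilon$ under $Z\sim\mathcal N(\Delta,\Sigma)$. Then $\Pr[\mathcal B]\le m^{O(1)}\varepsilon$, uniformly in $t$ and in the strategy.*

*Proof.* **A reference measure.** Let $\mathsf Q$ be the $\sigma$-finite measure under which $y$ has Lebesgue measure and is independent of $\Phi$ and the coins. For fixed $y$, each subspace is chosen from values already revealed. By induction, the $\mathsf Q$-law of $\Phi$ given $\mathcal H_t$ is the same as if $V_t$ had been fixed in advance. So ($*$) applies to the adaptively chosen subspaces.

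For every $X\in\mathbb R^{m\times n}$ and $S>0$, define
$$L_t(X,S)=\mathsf n\bigl(y;\ Y_{V_t}(X),\ S-\tau_{V_t}(X)\bigr)$$
if all $\|P_{V_t}x_i\|\le1$ and $\tau_{V_t}(X)<S$. Otherwise set $L_t(X,S)=0$.

These conditions at time $t$ are determined by $\mathcal H_{t-1}$, and they imply the conditions at time $t-1$. By ($*$) and Gaussian convolution, $\mathbb E_{\mathsf Q}[L_t\mid\mathcal H_{t-1}]\le L_{t-1}$. Integrating $L_0$ over $y$ gives
$$\int L_t(X,S)\,d\mathsf Q\le1\qquad\text{for all }X,S. \tag{10}$$

**Domination.** Given $(X,\upsilon)$, the true law of $(y,\Phi,\text{coins})$ has $\mathsf Q$-density $\mathsf n(y;\sum_ic_i\Phi(x_i),\upsilon)$. By ($*$) with $V'=\mathbb R^m$, the true law of $\mathcal H_t$ has density $L_t(X,S)$, where $S=\Xi(X^\top X)+\upsilon$.

The prior of $(X,S)$ has density at most $m^{O(1)}$ with respect to $\pi(dX)\,dS$. Hence the true law of $(X,S,\mathcal H_t)$ is at most $m^{O(1)}$ times the measure
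$$\mathsf M=L_t(X,S)\ \mathbf 1\{S-\tau_{V_t}(X)\le s_1\}\ \pi(dX)\,dS\,d\mathsf Q .$$
Wherever it is defined, $\tau_{V_t}(X)=O(1+\|X\|_F^2)$. So under $\mathsf M$ we have $S=O(1+\|X\|_F^2)$. By (10), the total mass of $\mathsf M$ is $O(1)$.

**Conditioning.** For fixed $\mathcal H_t$, change variables from $(X,S)$ to $(A,Z,s)$, where $s=S-\tau_{V_t}(X)$. The Jacobian is one. All indicators in $\mathsf M$ now involve only $A$ and $s$, and $\pi$ factors over $A$ and $Z$. As a function of $Z$, the density of $\mathsf M$ is proportional to
$$\exp\Bigl(-\frac m2\operatorname{tr}(ZG^{-1}Z^\top)-\frac1{2s}\Bigl\|y-\sum_ic_i\Phi(a_i)-JZ\Bigr\|^2\Bigr).$$
This is $\mathcal N(\Delta,\Sigma)$. Therefore $\mathsf M(\mathcal B)=O(\varepsilon)$. ∎

### C.3 The posterior covariance

The matrix $J$ is evaluated at adaptively chosen points. Its spectrum concentrates so strongly that we can take a union bound over all points.

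**Lemma C.2.** *Fix $s_0>0$. With overwhelming probability, the following holds simultaneously for all $A$ with columns in the unit ball, all subspaces $V$ containing those columns, and all $s\in[s_0,s_1]$:*
$$\bigl\|\operatorname{tr}_m\Sigma-E\bigl(\Gamma(A^\top A),s\bigr)\bigr\|\le O(\dim V/m)+o(1).$$

*Proof.* Let $\Sigma^\circ$ be defined as in (9), with $J$ acting on all of $\mathbb R^{m\times n}$. By the block inverse formula, $\Sigma^\circ-\Sigma$ has rank at most $n\dim V$ and norm $O(1/m)$. So it is enough to prove the estimate for $\Sigma^\circ$ with error $o(1)$.

**A fixed point $A$.** Fix $A$ and $s$. By the same rank bound, we may work with an $n$-dimensional $V$ containing the columns of $A$. The rows $g_1,\dots,g_b$ of $J$ are then i.i.d. $\mathcal N(0,\Gamma\otimes I)$, where $\Gamma=\Gamma(A^\top A)$.

The map $H\mapsto(I+H^\top H)^{-1}$ is $1$-Lipschitz in Frobenius norm. Hence each entry of $\operatorname{tr}_m\Sigma$ is an $O(1/m)$-Lipschitz function of the underlying standard Gaussians. By (P1), it deviates from its mean by $\varepsilon$ with probability at most $2e^{-\Omega(\varepsilon^2m^2)}$.

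We compute the mean $\bar E$ by the usual leave-one-out argument for the Marchenko–Pastur law. Let $\Sigma_j$ be $\Sigma$ with row $j$ removed from $J$. The Sherman–Morrison formula gives
$$I=m\,\Sigma\,(G^{-1}\otimes I)+\sum_{j=1}^b\frac{\Sigma_jg_jg_j^\top}{s+g_j^\top\Sigma_jg_j}.$$
We have $\operatorname{tr}_m\Sigma_j=\operatorname{tr}_m\Sigma+O(1/m)$. By (P2) and the concentration above, $\operatorname{tr}_m(\Sigma_jg_jg_j^\top)=\bar E\Gamma+o(1)$ and $g_j^\top\Sigma_jg_j=\operatorname{tr}(\Gamma\bar E)+o(1)$ in $L^2$. Apply $m^{-1}\mathbb E\operatorname{tr}_m$ to the identity:
$$I=\bar E\,(G^{-1}+\alpha\Gamma/\bar\lambda)+o(1),\qquad\bar\lambda:=s+\operatorname{tr}(\Gamma\bar E).$$
Thus $\bar E=E_{\bar\lambda}(\Gamma)+o(1)$, and (6) equals $1+o(1)$ at $\bar\lambda$. Both $\bar\lambda$ and the solution $\lambda$ of (3) lie in $[s_0,O(1)]$. On that interval the derivative of (6) is at most $-s/\mu^2$. So $\bar\lambda=\lambda+o(1)$ and $\bar E=E(\Gamma,s)+o(1)$, uniformly in $A$ and $s$.

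**All points $A$.** On the event of Lemma A.1, $\operatorname{tr}_m\Sigma^\circ$ is $O(1)$-Lipschitz in $(A,s)$. Take $\varepsilon=1/\log m$ and a union bound over an $\varepsilon$-net, which has size $e^{O(m\log\log m)}$. ∎

### C.4 One step

**Lemma C.3.** *Fix $s_0>0$, and consider a subspace strategy that adds at most $n$ dimensions per step. With overwhelming probability, the following holds for every $t\le m$ at which $Q=X^\top P_{V_t}X$ satisfies $s(Q)\ge2s_0$. With $U=V_{t+1}\cap V_t^\perp$ and $\Delta$ as in (9),*
$$\|P_UX-P_U\Delta\|=o(1),\qquad \bigl\|Q+\Delta^\top\Delta-F(Q)\bigr\|\le O(\dim V_t/m)+o(1).$$

*Proof.* Let $N=Z-\Delta$, and let $U'$ be the column span of $\Delta$. Both $U$ and $U'$ are determined by $(\mathcal H_t,A,s)$ and have dimension at most $n$. Also $\|\Sigma\|=O(1/m)$. Under $N\sim\mathcal N(0,\Sigma)$, (P1) and (P2) show that
$$\|P_UN\|,\qquad\|P_{U'}N\|,\qquad\|N^\top N-\operatorname{tr}_m\Sigma\|$$
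are all at most $m^{-1/4}$, except with probability $e^{-\Omega(\sqrt m)}$. By Lemma C.1 and a union bound, the same bounds hold in the true model for all $t\le m$, with overwhelming probability.

The first bound is the first claim. The second gives $\|\Delta\|=O(1)$ and $\Delta^\top N=o(1)$. Therefore
$$G-Q+O(\eta)=Z^\top Z=\Delta^\top\Delta+\operatorname{tr}_m\Sigma+o(1).$$
Now apply Lemma C.2, using $s=s(Q)+o(1)$. ∎

## D From the Gaussian Model to Networks

### D.1 Comparing transcripts

**Lemma D.1.** *Fix weights satisfying Assumption 3.1, and a batch $X^\circ$ with residuals $c^\circ$ whose parameters lie in $\mathcal P$. In the Gaussian model, condition on values $(X,c,\upsilon)$ with $\|X-X^\circ\|+\|c-c^\circ\|=O(\eta)$. For any gradient-matching attack with at most $m$ queries, the two laws of the transcript are at total variation distance $o(1)$, uniformly.*

*Proof.* Fix the attack's own randomness. A transcript consists of $y$ and all the noisy answers, and it determines the query points. By the chain rule, its density in either model is the Gaussian density that it would have if those points had been fixed in advance.

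The two covariances have the form $C_1\otimes I_b$ and $C_2\otimes I_b$, where $C_1,C_2$ have $O(m^2)$ rows. The errors give $C_1,C_2\succeq\nu^2I$. By Assumption 3.1 and the boundedness of $\xi'$ and $\xi''$, the entries of $C_1-C_2$ are $O(\eta)$. Hence $\|C_1-C_2\|=O(m^2\eta)$.

By Lemma A.1, the transcript has squared norm $O(m^3)$ with probability $1-o(1)$. On such transcripts, the logarithms of the two densities differ by $O(m^5\eta/\nu^4)=o(1)$. ∎

We use this lemma with the coupling
$$X^\circ=X(X^\top X)^{-1/2}G^{1/2}. \tag{11}$$
If $X$ is drawn as in Appendix C.1, then $X^\circ$ is uniform among batches with Gram matrix $G$, and $\|X-X^\circ\|=O(\eta)$.

### D.2 Proof of Proposition 3.2

**The limit.** Put $\kappa_0(q)=\Theta_0(q)=q+\beta^2$. For $l\ge1$, let $(g,g')$ be centered Gaussian with variances $\kappa_{l-1}(1)$ and covariance $\kappa_{l-1}(q)$. Define
$$\kappa_l=\mathbb E\,\sigma(g)\sigma(g')+\beta^2,\qquad \Theta_l=\kappa_l+\Theta_{l-1}\,\mathbb E\,\sigma'(g)\sigma'(g'),\qquad \xi=\Theta_L. \tag{12}$$

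By Hermite expansion, both expectations are power series in $\kappa_{l-1}(q)$ with nonnegative coefficients. Infinitely many of these are positive, because $\sigma$ is not a polynomial. So $\xi$ has nonnegative coefficients, infinitely many of them positive. If $\beta>0$, then by induction $\kappa_{l-1}$ has positive constant and linear terms, and all coefficients of $\kappa_l$ are positive.

Gaussian integration by parts shows that $\xi$ is smooth on $[-1,1]$. Hence $\sum_pp^6\xi_p<\infty$.

**Fixed points and directions.** Fix unit vectors $x,x'$. Fix directional derivatives $\partial$ at $x$ and $\partial'$ at $x'$, each of order at most three. Below, $\epsilon>0$ is a small constant independent of $m$.

Let $r_1,\dots,r_N$ be independent standard Gaussian directions in parameter space, where $N=\lceil k^{1/10}\rceil$. Write $\dot W_j^l,\dot{\mathbf b}_j^l$ for the blocks of $r_j$. The derivative $\dot h_j^l$ of $h^l$ along $r_j$ satisfies $\dot h_j^1=\dot W_j^1x+\beta\dot{\mathbf b}_j^1$ and
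$$\dot h_j^{l+1}=k^{-1/2}\Bigl(\dot W_j^{l+1}\sigma(h^l)+W^{l+1}\bigl(\sigma'(h^l)\circ\dot h_j^l\bigr)\Bigr)+\beta\dot{\mathbf b}_j^{l+1}.$$
At the output, $\dot h_j^{L+1}(x)=\langle r_j,\phi(x)\rangle$.

Attach to each neuron the values of $h^l,\dot h_1^l,\dots,\dot h_N^l$ at $x$ and $x'$, together with the derivatives needed to compute $\partial$ and $\partial'$. Given the earlier layers, these vectors are i.i.d. centered Gaussian across the neurons of layer $l+1$. Each entry of their covariance is an average over layer $l$ of a fixed smooth function of $O(1)$ coordinates. That function and its derivatives grow polynomially.

By truncation and Hoeffding's inequality, each such average is within $k^{-1/3}$ of its conditional mean, except with probability $e^{-k^\epsilon}$. By Gaussian interpolation, that mean is locally Lipschitz in the previous covariance. Induction on $l$ shows that every covariance entry is within $O(k^{-1/3})$ of its limit. In the limit, $h^l,\dot h_1^l,\dots,\dot h_N^l$ are independent fields with covariances $\kappa_{l-1},\Theta_{l-1},\dots,\Theta_{l-1}$.

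Since $Nk^{-1/3}\to0$, (P2) applied to the output layer shows that
$$\frac1N\sum_{j=1}^N\langle r_j,\partial\phi(x)\rangle\,\langle r_j,\partial'\phi(x')\rangle$$
is within $k^{-\epsilon}$ of the corresponding derivative of the limiting kernel, except with probability $e^{-k^\epsilon}$.

Given $w$, the same quantity is an average of i.i.d. products of Gaussians with mean $\langle\partial\phi(x),\partial'\phi(x')\rangle$. Apply (P2) first with $x=x'$ and $\partial=\partial'$. This shows $\|\partial\phi(x)\|=O(1)$, and likewise $\|\partial'\phi(x')\|=O(1)$. A second application shows that the average is within $k^{-\epsilon}$ of its mean.

**Uniformity.** With probability $1-o(1)$, all weights are at most $k$ in absolute value. The derivatives of $\phi$ up to order four are then at most $k^{O(1)}$. So a net of $k^{O(m)}$ points and directions suffices. For $k\ge m^C$ with $C$ large, the union bound succeeds and the error is below $\eta$. ∎

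## E Proofs of the Main Theorems

### E.1 Proof of Theorem 6.1

Treat the outputs as $n$ further queries. First work in the Gaussian model with a fixed $c\in\mathcal C$ and fixed advice.

By Lemmas B.1 and B.2 and compactness, there are $s_0,\gamma>0$ such that
$$s(Q)\ge2s_0,\qquad F(Q)\preceq\bar Q-2\gamma I\qquad\text{for all }c\in\mathcal C,\ 0\preceq Q\preceq\bar Q.$$
Write $Q^{(t)}=X^\top P_{V_t}X$, so that $Q^{(0)}=0$. Suppose $Q^{(t)}\preceq\bar Q$ and $t\le\theta m+n$. On the event of Lemma C.3,
$$Q^{(t+1)}=Q^{(t)}+X^\top P_UX\preceq Q^{(t)}+\Delta^\top\Delta+o(1)I\preceq F(Q^{(t)})+\bigl(O(\theta)+o(1)\bigr)I .$$
For small $\theta$, the right side is at most $\bar Q-\gamma I$. By induction and (11), $X^{\circ\top}P_VX^\circ\preceq\bar Q$ with overwhelming probability.

Now take the network. Condition on its batch, its residuals and the advice. Replace the residuals by a nearest point in an $\eta$-net of $\mathcal C$, and apply Lemma D.1. The probability in the theorem is then at most $o(1)$ plus the sum, over net points and advice strings, of the failure probabilities in the Gaussian model. There are $m^{O(1)}$ terms, and each is at most $\exp(-m^{\Omega(1)})$. ∎

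### E.2 Phase 1 follows the recursion

**Proposition E.1.** *Fix $T$, and run Phase 1 with a guess within $o(1)$ of $(c,G)$. For every batch with $(c,G)\in\mathcal P$, with probability $1-o(1)$,*
$$P_{V_T}X=A_T+o(1),\qquad A_T^\top A_T=Q_T+o(1).$$
*In particular, $\|X-A_T\|_F^2=\operatorname{tr}(G-Q_T)+o(1)$.*

*Proof.* The initial rotation preserves Assumption 3.1 and makes the batch uniformly oriented. By Lemma D.1 and (11), we may work in the Gaussian model. The queries at step $t$ lie in $V_t$, so Phase 1 is a subspace strategy.

**The averaging error.** For $a\perp e_1,\dots,e_M$ and $\|a\|^2+\rho^2\le1$, let
$$\Psi(a,\rho)=\frac1M\sum_{l=1}^M\Phi(a+\rho e_l)-\Phi(a).$$
Its covariance is $\bigl(\xi(\langle a,a'\rangle+\rho\rho')-\xi(\langle a,a'\rangle)\bigr)/M$. So $\sqrt M\,\Psi$ has the law of the field $\Phi(a+\rho e_1)-\Phi(a)$. By Lemma A.1, $\Psi$ and its Jacobian in $a$ are uniformly $O(\sqrt{m/M})$. The errors in the answers are also $o(\sqrt m)$. Therefore
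$$\|\bar\Phi_i-\Phi(a_i)\|+\|(\bar J_i-\mathrm D\Phi(a_i))P_{V_t^\perp}\|=o(\sqrt m). \tag{13}$$

**Induction.** We prove the two claims for each $t\le T$. They hold at $t=0$, because $V_0$ is fixed and has dimension $o(m)$.

Assume they hold at $t$. Since $Q_t\prec G$, the columns of $A_t$ have norm below one, and $s(Q_t)$ is bounded below uniformly on $\mathcal P$. Both the algorithm's step $\Delta_t$ and the posterior mean $\Delta$ in (9) have the form
$$\Bigl(G^{-1}\otimes I+\frac{J^\top J}{ms}\Bigr)^{-1}\frac{J^\top r}{ms},$$
where $r$ is $y$ minus the current prediction. Compare their ingredients $G$, $s$, $J/\sqrt m$ and $r/\sqrt m$. By (13), Lemma A.1 and the induction hypothesis, these are bounded and agree up to $o(1)$. Hence $\Delta_t=\Delta+o(1)$.

Apply Lemma C.3 with $U=\operatorname{span}(\Delta_t)$. It gives $P_UX=\Delta_t+o(1)$, so $P_{V_{t+1}}X=A_{t+1}+o(1)$. Since $\Delta_t$ is orthogonal to $A_t$, it also gives
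$$A_{t+1}^\top A_{t+1}=A_t^\top A_t+\Delta_t^\top\Delta_t=F(Q_t)+o(1).\qquad∎$$

### E.3 Phase 2 converges locally

From here until Section E.5, we work directly with the network, with $\omega=0$ and $\xi_p>0$ for all $p\ge1$. Put
$$H(U)=b^{-1/2}\sum_i\operatorname{sign}(c_i)\,\|u_i\|\,\Phi(u_i),\qquad U^*=(|c_1|x_1,\dots,|c_n|x_n).$$
For a guess with the correct signs, $\mathcal L(U)=\frac12\|H(U)-H(U^*)\|^2$.

**Lemma E.2.** *Let $\alpha>n$. There are constants $r_0,\mu>0$ such that, with probability $1-o(1)$, every $U$ with $\|U-U^*\|_F\le r_0$ satisfies*
$$\|H(U)-H(U^*)\|\ge\mu\|U-U^*\|_F,$$
$$\langle\nabla\mathcal L(U),U-U^*\rangle\ge\mu^2\|U-U^*\|_F^2,\qquad\|\nabla\mathcal L(U)\|_F=O(\|U-U^*\|_F).$$

*Proof.* The rows of $\sqrt b\,\mathrm DH(U^*)$ are i.i.d. centered Gaussian vectors in $\mathbb R^{nm}$. Up to $O(\eta)$, their covariance is a sum of positive semidefinite terms, one for each degree $p$.

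The term of degree $p\geq2$ has diagonal blocks
$$\xi_p\bigl(x_ix_i^\top+p(I-x_ix_i^\top)\bigr)\succeq\xi_pI .$$
Its off-diagonal blocks have norm $O(\xi_p\,p^2|G_{ij}|^{p-2})$. For a large constant $p$, this term is at least $\xi_pI/2$. Since $\alpha>n$, (P3) gives $\sigma_{\min}(\mathrm DH(U^*))\ge2\mu$ for some constant $\mu>0$.

By Lemma A.1, $\mathrm DH$ is bounded and $O(1)$-Lipschitz near $U^*$. Taylor's theorem gives all three estimates when $r_0$ is small enough. ∎

It follows that a gradient step of small constant size contracts $\|U-U^*\|_F$ by a constant factor on this neighborhood.

### E.4 Proofs of Theorems 5.2 and 5.1

*Proof of Theorem 5.2.* Write $\delta(c',X')$ for the left side of the claimed inequality, minimized over orderings. Let
$$\mathcal R(c',X')=b^{-1/2}\Bigl(\sum_ic_i'\Phi(x_i')-y\Bigr).$$
By Lemma E.2, there is a constant $r>0$ such that the claim holds whenever $\delta\le r$. Since $\delta$ is bounded, it remains to bound $\|\mathcal R\|$ below by a constant when $\delta\ge r$.

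For fixed $(c',X')$, the coordinates of $\sqrt b\,\mathcal R$ are i.i.d. centered Gaussian. Up to $O(\eta)$, their variance is
$$\sum_p\xi_p\Bigl\|\sum_ic_i'\,x_i'^{\otimes p}-\sum_ic_i\,x_i^{\otimes p}\Bigr\|^2 .$$
This vanishes only if the two finitely supported signed measures on the sphere coincide. The true measure has $n$ distinct atoms with nonzero weights, so coincidence forces $\delta=0$.

Both this variance and $\delta$ are continuous functions of $c$, $c'$ and the Gram matrix of the $2n$ vectors. These range over a compact set that does not depend on $m$. So the variance is bounded below by a constant when $\delta\ge r/2$. For such a point,
$$\Pr\bigl[\|\mathcal R\|\le\rho\bigr]\le(C\rho)^b .$$

By Lemma A.1, $\mathcal R$ is $O(1)$-Lipschitz. A $\rho$-net of the candidates has at most $(C/\rho)^{nm}$ points. Since $\alpha>n$, a small enough constant $\rho$ makes the union bound $o(1)$. Then $\|\mathcal R\|\ge\rho$ whenever $\delta\ge r$. ∎

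*Proof of Theorem 5.1.* By Corollary 5.3(1), $\alpha>\alpha^*\ge n$. So Lemma E.2 and Theorem 5.2 apply, and we may take $r_0<\min_{\mathcal P}\min_i\{1,|c_i|\}$. By Lemma B.3, choose $T$ so that $c_{\max}\sqrt{\operatorname{tr}(G-Q_T)}\le r_0/2$ on $\mathcal P$.

One guess is within $1/\log m$ of $(c,G)$. By Proposition E.1, its second phase starts within $r_0$ of $U^*$. By Lemma E.2, this run is never discarded, and its loss after $K$ steps is $O(e^{-\Omega(K)})$.

The selected run has no larger loss, so Theorem 5.2 bounds its error by $O(e^{-\Omega(K)})$. The net has $(\log m)^{O(1)}$ points, which gives the stated cost. ∎

### E.5 Proof of Theorem 7.1

For $n=1$, a number $q$ is a barrier exactly when the right side of the equation in the theorem exceeds the left side. So there are barriers arbitrarily close to $q^\circ$ from above. The proof of Theorem 6.1 holds for every $\omega$, and it gives the second claim.

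By Lemmas B.2 and B.3, $Q_t$ increases to a limit that is at most $q^\circ$. The limit is positive because $\xi_1>0$. By (8) it solves the equation, so it equals $q^\circ$. Proposition E.1 gives the first claim with $\hat x=A_T/\|A_T\|$. ∎

## F Values of the Threshold

Here $\omega=0$.

### F.1 Proof of Corollary 5.3

**Part 1, lower bound.** The matrix $\Gamma(G)$ is positive definite, by the Schur product theorem. Take $Q=G-t\,\Gamma(G)^{-1}$ and let $t\to0$. Then $\Lambda(Q)=nt+o(t)$ and $\Gamma(Q)(GQ^{-1}G-G)=tI+o(t)$. So $\alpha(Q)\to n$.

**Part 1, upper bound.** Let $D=\operatorname{diag}(c)$ and $B_Q=GQ^{-1}G-G$. We use three inequalities:
$$\Gamma(Q)\succeq\xi_1cc^\top+2\xi_2DQD,\qquad B_Q-(G-Q)=(G-Q)Q^{-1}(G-Q)\succeq0,$$
$$\operatorname{tr}(DQD\,GQ^{-1}G)=\|Q^{-1/2}GDQ^{1/2}\|_F^2\ge\operatorname{tr}\bigl((GD)^2\bigr).$$
Together they give
$$n\,\lambda_{\max}(\Gamma(Q)B_Q)\ge\operatorname{tr}(\Gamma(Q)B_Q)\ge\operatorname{tr}\bigl((\xi_1cc^\top+2\xi_2DGD)(G-Q)\bigr).$$

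On the other hand, $G^{\circ j}\preceq\lambda_{\max}(G)I\preceq\operatorname{cond}(G)\,G$ for every $j\ge1$. So (5) gives
$$\Lambda(Q)\le\operatorname{tr}\Bigl(\bigl(\xi_1cc^\top+\operatorname{cond}(G)(\xi'(1)-\xi_1)DGD\bigr)(G-Q)\Bigr).$$
Divide the two bounds, using $\xi'(1)-\xi_1\ge2\xi_2=\xi''(0)$.

**Part 2.** Let $h(q)=(1-q)\xi'(q)/q-\xi(1)+\xi(q)$. Then $h(1)=0$ and
$$h'(q)=\frac{1-q}{q^2}\bigl(q\,\xi''(q)-(1+q)\,\xi'(q)\bigr).$$
So if $\xi''\le\xi'$ on $[0,1]$, then $h\ge0$ and $\alpha^*=1$.

For one hidden layer, write $\psi_j=\mathbb E\,\sigma^{(j)}(g)\sigma^{(j)}(g')$. Differentiating (12) gives
$$\xi'=2\psi_1+(q+\beta^2)\psi_2,\qquad\xi''=3\psi_2+(q+\beta^2)\psi_3 .$$
For softplus, $\mathbb E\,\sigma'(g)=1/2$, $0\le\sigma''\le1/4$ and $|\sigma'''|\le1/10$. For $q\ge0$, Hermite expansion gives $\psi_1\ge1/4$. Hence $\xi'\ge1/2$, while $\xi''\le3/16+2/100$. ∎

### F.2 Proof of Corollary 6.2

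**Part 1.** The normalization keeps $\kappa_l(1)=1+\beta^2$ for all $l$. The correlations $\rho_l=\kappa_l(q)/(1+\beta^2)$ therefore satisfy $\rho_l=\mathsf g(\rho_{l-1})$ for one probability generating function $\mathsf g$, with $\mathsf g'(1)=\chi$. Equation (12) becomes
$$\Theta_l=\kappa_l+\mathsf g'(\rho_{l-1})\,\Theta_{l-1}.$$
At $q=1$ this gives $\xi(1)\ge\chi^L$.

Since $\chi>1$ and $\mathsf g$ is strictly convex, it has one fixed point $\rho_*\in[0,1)$. This point satisfies $\mathsf g'(\rho_*)<1$ and attracts all of $[0,1)$. So for each $q\in[0,1)$, $\Theta_L(q)$ is bounded in $L$. Because the coefficients are nonnegative, $\Theta_L$ and $\Theta_L'$ are bounded in $L$ on every compact subset of $(-1,1)$.

Take $Q=G/2$ in (2). The numerator is $\|c\|^2\xi(1)-O(1)$, and the denominator is $O(1)$.

**Part 2.** Scale so that $c=\mathbf 1$, and let $n\ge4$. Put $\Pi=\mathbf 1\mathbf 1^\top/n$ and
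$$Q=(1-t)\,\Pi+\frac1n(I-\Pi),$$
with $t>0$ small. The off-diagonal entries of $Q$ equal some $u\in[0,1/n]$, and its diagonal entries equal $u+1/n$.

As $t\to0$, the eigenvalue of $\Gamma(Q)(Q^{-1}-I)$ along $\mathbf 1$ tends to zero. Since $\xi''(0)=0$, its other eigenvalue satisfies
$$(n-1)\bigl(\xi'(u+1/n)-\xi'(u)\bigr)\le\xi''(2/n)\le2\xi'''(1)/n .$$
Choose $p\ge3$ with $\xi_p>0$. Every degree contributes a nonnegative amount to $\Lambda(Q)$, so
$$\Lambda(Q)\ge\xi_p\bigl(n-n(2/n)^p-n^{2-p}\bigr)\ge\xi_p\,n/2 .$$
Hence $\alpha^*\ge\xi_p\,n^2/(4\xi'''(1))$. ∎
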